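# Exact minimax risk for functional linear regression with noisy discretized data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction in the scalar-on-function linear model when $n$ periodic stationary curves are recorded with noise at $p$ equispaced points and the slope has Sobolev smoothness $k$. If the covariance eigenvalues are only known to be $O(j^{-2a})$, we show that the minimax rate is $n^{-\frac{2a+2k}{2a+2k+1}}+(np)^{-1/2}+p^{-2a}$, on coarse and fine grids alike. This improves on the term $p^{-(2a-1)/(2a)}$ of Sphabmixay. More generally, we find the rate when the eigenvalues lie between two powers of $j$. For equal powers the rate is due to Cai and Li, and we determine the exact asymptotic constant. It is given by a Pinsker formula with an explicit constraint caused by aliasing, valid for all $n,p\to\infty$ if $k>a$, and for $p\gg n^{1/(4a+2k)}$ otherwise. When aliasing is negligible, a fully data-driven estimator attains it. Four moments of the curves and two of the regression error suffice.

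## 1 Introduction

Functional data analysis deals with samples whose elements are curves (Ramsay and Silverman [14]). Its basic regression model links a real response to a curve through
$$Y=\int_0^1\beta(t)X(t)\,dt+\epsilon .$$
In applications a curve is known only through finitely many inexact measurements. We consider $n$ independent copies $(X_i,Y_i)$ and observe $Y_i$ together with
$$Z_i(t_h)=X_i(t_h)+\eta_{i,h},\qquad t_h=h/p,\quad h=0,\dots,p-1 .$$
The variables $X_i,\epsilon_i,\eta_{i,h}$ are independent and centered. The $\epsilon_i$ have variance $\sigma^2$, and the $\eta_{i,h}$ are identically distributed with variance $\tau^2$. The process $X$ is periodic and second-order stationary, with covariance eigenvalues $\lambda_j$.

Fully observed curves are well understood. If $\lambda_j$ decays like $j^{-2a}$ and $\beta$ has $k$ derivatives, the prediction rate is $n^{-\frac{2a+2k}{2a+2k+1}}$ (Cardot and Johannes [5], Brunel and Roche [2]). Sharp constants in the spirit of Pinsker [13] were obtained by Goldenshluger and Tsybakov [10] and by Meister [11].

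For noisy measurements, Cardot et al. [4] proposed a corrected spline estimator, and Yan and Yao [16] found the minimax rate under independent random sampling times. Two works on the regular grid are closest to ours. Under the decay condition $\lambda_j\lesssim j^{-2a}$ with $a\ge1$, Sphabmixay [15, Theorem 4.1] obtains the bound
$$n^{-\frac{2a+2k}{2a+2k+1}}+p^{-\frac{2a-1}{2a}},\tag{1}$$
and shows that it is optimal when $p\ge(n/\ln^2n)^{2a}$. Under the stronger condition $\lambda_j\asymp j^{-2a}$, Cai and Li [3] prove that the minimax rate is
$$n^{-\frac{2a+2k}{2a+2k+1}}+(np)^{-\frac{2a+2k}{4a+2k+1}}+p^{-2a-2k}+p^{-4a},\tag{2}$$
and attain it adaptively.

We improve on both results. First, if $j^{-2b}\lesssim\lambda_j\lesssim j^{-2a}$ with $1/2<a\le b\le\infty$, we prove that the minimax rate is
$$r_{n,p}=n^{-\frac{2a+2k}{2a+2k+1}}+(np)^{-\frac{2b+2k}{4b+2k+1}}+p^{-2a(1+k/b)}+p^{-4a}.\tag{3}$$
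For $b=a$ this is the known rate (2). The case $b=\infty$, in which the exponents are read as limits, is the decay condition of [15]. It gives
$$r_{n,p}\asymp n^{-\frac{2a+2k}{2a+2k+1}}+(np)^{-1/2}+p^{-2a}.\tag{4}$$
Second, for $b=a$ we determine the minimax risk up to a factor $1+o(1)$ (Corollary 5.1). The formula covers the transitions between regimes, and the regime where $p^{-4a}$ dominates. We leave the constant open only when $k\le a$ and $p\lesssim n^{1/(4a+2k)}$.

Several of our tools are borrowed. Shrinkage on slowly growing blocks goes back to Efromovich and Pinsker [8] and Cavalier and Tsybakov [6], and the median of means to Nemirovsky and Yudin [12]. Eigenvalue screening and block thresholding are used for this model in [3], where the term $p^{-4a}$ is traced to the unknown eigenvalues. The route to Pinsker's bound through the van Trees inequality follows Belitser and Levit [1].

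**Outline of the paper.** Section 2 constructs the estimator. Section 3 gives oracle inequalities and Section 4 convergence rates. Section 5 contains the lower bounds and the exact risk. The proofs are in the appendices.

**Notation.** Let $\phi_1=1$, $\phi_{2f}=\sqrt2\cos(2\pi f\cdot)$ and $\phi_{2f+1}=\sqrt2\sin(2\pi f\cdot)$. Put $\beta_j=\langle\beta,\phi_j\rangle$ and $f_j=\max(1,\lfloor j/2\rfloor)$. Stationarity means that $X(t)=\sum_jx_j\phi_j(t)$ in quadratic mean for every $t$, where the $x_j$ are uncorrelated, with variances $\lambda_1=\nu_0$ and $\lambda_{2f}=\lambda_{2f+1}=\nu_f$. We assume $p\ge5$, set $\bar p=\min(n,p)$, and write $\zeta$ for the Riemann zeta function.

## 2 Estimation procedure

### 2.1 Scores and eigenvalues

Let $D$ be the largest odd integer not exceeding $p$, and set
$$z_{i,j}=\frac1p\sum_{h=0}^{p-1}Z_i(t_h)\phi_j(t_h),\qquad v_j=\mathbb E z_j^2,\qquad \gamma_j=\mathbb E(Yz_j),\qquad j\le D .$$
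The index $i$ is dropped for a generic observation. Least squares on these scores estimates $\gamma_j/v_j$. Since $v_j$ contains the noise variance $\tau^2/p$, this ratio is biased towards zero, so we correct the denominator.

Put
$$M=\lceil\ln n\rceil,\quad g=\lfloor n/M^3\rfloor,\quad \alpha=M^2/\sqrt n,\quad J=\min(D,n),\quad j_0=\min(M^6,J).$$
Split the sample into three parts. Each of $I_0$ and $I_2$ consists of $M^2$ groups of $g$ observations, and $I_1$ holds the remaining $N\ge n(1-2/M)$. For $s\in\{0,2\}$, let $\mathrm{Med}_s(U)$ be the lower median of the group averages of a variable $U$ over $I_s$.

Define $\hat v_j=\mathrm{Med}_0(z_j^2)$, $\hat\gamma_j=\mathrm{Med}_0(Yz_j)$ and $d_j=\hat v_j-\hat v_D$. Given an offset $\omega\ge0$, set for $j\le J$
$$\hat\lambda_j=\max(d_j,\rho_j)+\omega,\qquad 
\rho_j=\frac{j^{5/4}}{\sqrt{n\bar p}}+\frac{M^3}{p\sqrt n}+\max_{l\le J}\,(d_l)_+e^{-p/l}.$$

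### 2.2 Estimating the slope function

For $j\le j_0$, let $\tilde\beta_j=(N\hat\lambda_j)^{-1}\sum_{i\in I_1}Y_iz_{i,j}$. For $j_0<j\le J$, compute
$$y_j=\frac1{N\hat\lambda_j^{1/2}}\sum_{i\in I_1}\Big(Y_i-\sum_{l\le j_0}\frac{\hat\gamma_l}{\hat v_l}z_{i,l}\Big)z_{i,j},$$
omitting any term with $\hat v_l=0$.

Partition $\{j_0+1,\dots,J\}$ into *cells*, the level sets of $j\mapsto(\lfloor M\ln f_j\rfloor,\lfloor M\ln\hat\lambda_j\rfloor)$. For a cell $B$, write $y_B=(y_j)_{j\in B}$ and $u_B=y_B/\|y_B\|_2$, with $u_B=0$ if $y_B=0$. We keep this direction and estimate the length along it from $I_2$:
$$\hat s_B=\mathrm{Med}_2\Big(Y\sum_{j\in B}\frac{u_jz_j}{\hat\lambda_j^{1/2}}\Big),\qquad T_B^2=\alpha^2\max_{j\in B}\frac{\hat v_j}{\hat\lambda_j},\qquad 
\tilde\beta_j=\hat s_B\mathbf 1_{\{|\hat s_B|>T_B\}}\frac{u_j}{\hat\lambda_j^{1/2}}\quad(j\in B).$$
The estimator is $\tilde\beta^{\omega}=\sum_{j\le J}\tilde\beta_j\phi_j$. Its only input besides the data is $\omega$, so $\tilde\beta^0$ is fully data-driven. The powers of $M$ are chosen for the proofs and are not calibrated for small samples.

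### 2.3 Risk measure

As in [15], the loss is the prediction error on a new latent curve,
$$\|\hat\beta-\beta\|_\Gamma^2=\sum_j\lambda_j(\hat\beta_j-\beta_j)^2 .$$
The minimax risk over a set $\mathcal P$ of models is $R^*(\mathcal P)=\inf_{\hat\beta}\sup_{\mathcal P}\mathbb E\|\hat\beta-\beta\|_\Gamma^2$, where $\hat\beta$ ranges over all estimators.

## 3 Main results

Fix $1/2<a\le b\le\infty$ with $a$ finite, $0<c_-<c_+$, $k\ge1$, $K\ge3$ and $L,\sigma_0,\tau_0>0$. Let $\mathcal P_b$ be the set of models satisfying the following assumptions.

- **(H1)** $\mathbb E\langle u,X\rangle^4\le K\|u\|_\Gamma^4$ for all $u\in L^2$, and $\mathbb E\eta_{i,h}^4\le K\tau^4$.
- **(H2)** $0<\sigma\le\sigma_0$ and $0<\tau\le\tau_0$.
- **(H3)** $c_-f_j^{-2b}\le\lambda_j\le c_+f_j^{-2a}$ for all $j$. If $b=\infty$, the left inequality is replaced by $\lambda_j>0$.
- **(H4)** $\sum_jw_j\beta_j^2\le L^2$, where $w_1=1$ and $w_j=(2\pi f_j)^{2k}$ for $j\ge2$.

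The sub-Gaussian conditions of [15] imply (H1). For integer $k$, (H4) describes the periodic Sobolev ball $(\int\beta)^2+\|\beta^{(k)}\|_{L^2}^2\le L^2$. We bound the mean of $\beta$ in order to have uniform statements. In the general oracle inequalities of [15] it enters through $\|\beta\|_{L^2}$.

We call an offset *admissible* in two cases:

- $\omega=\omega_0p^{-2a}$ for a fixed $\omega_0>0$;
- $\omega=0$, $b=a$ and $p\ge p_0$, with the constant $p_0$ of Lemma A.3.

Constants $C$, and the meaning of "$n$ large", depend only on the fixed parameters above and on $\omega_0$. In particular they do not depend on $p$. All $o(\cdot)$ terms are uniform over the class considered.

Let $\mathbb E_0$ denote expectation given $I_0$, and put
$$\beta_j^\circ=\gamma_j/\hat\lambda_j,\quad \theta_j=\hat\lambda_j^{1/2}\beta^\circ_j,\quad e_j=\tilde\beta_j-\beta_j^\circ,\quad q_j=v_j/\hat\lambda_j,\quad q_B=\max_{j\in B}q_j .$$
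Our first result compares the estimator, on each cell, with the best linear shrinkage.

**Proposition 3.1.** *Assume (H1)–(H4) and let $n$ be large. There is an event $\Omega$, determined by $I_0$, such that $\mathbb E(\|\tilde\beta^\omega-\beta\|_\Gamma^2\mathbf 1_{\Omega^c})\le1/n$. On $\Omega$ we have $\mathbb E_0\hat\lambda_je_j^2\le Cq_j/n$ for $j\le j_0$. Moreover, on $\Omega$, for every cell $B$ and every $h\in[0,1]$,*
$$\mathbb E_0\sum_{j\in B}\hat\lambda_je_j^2\le\sum_{j\in B}\Big[(1-h)^2\theta_j^2+\frac{\sigma^2+\xi}{n}h^2q_j\Big]+C\min(\|\theta_B\|_2^2,\alpha^2q_B)+n^{-2},\tag{5}$$
*where $\xi=C(1/M+1/p)$.*

Now let $b=a$. Define
$$V_{\lambda,\sigma,\tau}(\mu)=\frac{\sigma^2}{n}\sum_{j\ge1}\Big(1+\frac{\tau^2}{p\lambda_j}\Big)\Big(1-\sqrt{\frac{\mu w_j}{\lambda_j}}\Big)_+^2$$
and
$$\delta_p=\frac{4^a\zeta(2a)(c_+-c_-)}{p^{2a}},\qquad \mu_p=\frac{\delta_p^2}{c_-},\qquad \omega_p=\frac{(4^a-2)\zeta(2a)(c_++c_-)}{p^{2a}} .$$
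We let $n,p\to\infty$ under one of the conditions
$$\textbf{(C)}\quad p^{-2a-2k}=o(r_{n,p}),\qquad\qquad\textbf{(C′)}\quad p^{-2a-2k}+p^{-4a}=o(r_{n,p}).$$
If $k>a$, condition (C) always holds. If $k\le a$, both conditions mean $p\gg n^{1/(4a+2k)}$.

**Theorem 3.1.** *The following bounds hold uniformly over $\mathcal P_a$.*

*(i) Under (C),*
$$\mathbb E\|\tilde\beta^{\omega_p}-\beta\|_\Gamma^2\le\inf_{\mu\ge\mu_p}\{\mu L^2+V_{\lambda,\sigma,\tau}(\mu)\}+o(r_{n,p}).$$

*(ii) Under (C′),*
$$\mathbb E\|\tilde\beta^{0}-\beta\|_\Gamma^2\le\inf_{\mu>0}\{\mu L^2+V_{\lambda,\sigma,\tau}(\mu)\}+o(r_{n,p}).$$

The constraint in (i) reflects a lack of identifiability. Even with infinitely many curves, the grid may determine a leading eigenvalue only up to $\pm\delta_p$. The offset $\omega_p$ centers our estimate in this interval.

## 4 Convergence rates over Sobolev spaces

**Theorem 4.1.** *Let $a\le b\le\infty$ and let $\omega$ be admissible. For $n$ large,*
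$$\sup_{\mathcal P_b}\mathbb E\|\tilde\beta^\omega-\beta\|_\Gamma^2\le C\,r_{n,p}.$$

With $b=\infty$ and $\omega=p^{-2a}$, this gives (4) for all $p\ge5$. The estimator then uses $a$, as the choice of reconstruction dimension in [15] does, and no other parameter. We need neither $a\ge1$, nor sub-Gaussian tails, nor the value of $\sigma$.

Since $(np)^{-1/2}+p^{-2a}\le1/n+2/p$, the bound (4) improves on (1) whenever the second term of (1) dominates. For $a=k=1$, the bound $n^{-4/5}+p^{-1/2}$ becomes $n^{-4/5}+(np)^{-1/2}+p^{-2}$. The former reaches the rate of fully observed curves at $p\asymp n^{8/5}$, and the latter at $p\asymp n^{3/5}$.

## 5 Lower bounds

We call a model *Gaussian* if $X$, $\epsilon$ and the measurement errors are Gaussian.

**Theorem 5.1.** *For $a\le b\le\infty$, $n\ge1$ and $p\ge5$, we have $R^*(\mathcal P_b)\ge r_{n,p}/C$. This remains true on the subclass of Gaussian models with $\sigma=\sigma_0$, $\tau=\tau_0$ and non-increasing eigenvalues.*

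Thus (3) is the minimax rate. A lower bound on the eigenvalues has no effect on the rate for fully observed curves, but it changes the exponents on a noisy grid.

For the constants, take $b=a$ and let $\Lambda$ be the set of eigenvalue sequences allowed by (H3). Put
$$\mathcal R_{n,p}=\min_{\mu\ge\mu_p}\Big\{\mu L^2+\max_{\lambda\in\Lambda}V_{\lambda,\sigma_0,\tau_0}(\mu)\Big\}.\tag{6}$$
The inner maximum is computed term by term. For fixed $\lambda\in\Lambda$ and $\sigma,\tau$ as in (H2), let $\mathcal G_{\lambda,\sigma,\tau}$ be the set of Gaussian models with these parameters and with $\beta$ satisfying (H4).

**Theorem 5.2.** *(i) Under (C), $\mathcal R_{n,p}\asymp r_{n,p}$ and $R^*(\mathcal P_a)\ge(1-o(1))\mathcal R_{n,p}$.*

*(ii) Under (C′), $R^*(\mathcal G_{\lambda,\sigma,\tau})\ge(1-o(1))\min_{\mu>0}\{\mu L^2+V_{\lambda,\sigma,\tau}(\mu)\}$, and this minimum is of order $r_{n,p}$.*

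Since $V_{\lambda,\sigma,\tau}$ increases with $\sigma$ and $\tau$, Theorems 3.1 and 5.2 give the exact risk.

**Corollary 5.1.** *Under (C),*
$$R^*(\mathcal P_a)=(1+o(1))\,\mathcal R_{n,p},$$
*and $\tilde\beta^{\omega_p}$ attains this risk. Under (C′),*
$$R^*(\mathcal G_{\lambda,\sigma,\tau})=(1+o(1))\min_{\mu>0}\{\mu L^2+V_{\lambda,\sigma,\tau}(\mu)\},\tag{7}$$
*and $\tilde\beta^0$ attains this risk without knowing $\lambda,\sigma,\tau,a,k$ or $L$.*

**Remark.** Two cases are more explicit. If $k>a$ and the other terms of (2) are $o(p^{-4a})$, then the maximum in (6) is $o(\mu_p)$ at $\mu=\mu_p$, by (15) below. Hence
$$R^*(\mathcal P_a)\sim\frac{16^a\zeta(2a)^2(c_+-c_-)^2L^2}{c_-}\,p^{-4a}.$$
If $\lambda_j=cf_j^{-2a}$ and $s=a+k$, Riemann sums show that (7) is equivalent to
$$\min_{m>0}\Big\{\frac{cL^2}{(2\pi)^{2k}m^{2s}}+\frac{\sigma^2Q_0\,m}{n}+\frac{\sigma^2\tau^2Q_{2a}\,m^{2a+1}}{c\,np}\Big\},\qquad Q_d=\frac{4s^2}{(d+1)(d+s+1)(d+2s+1)} .$$

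## Appendix A. Proofs of Section 3

We write $r=r_{n,p}=r_1+r_2+r_3$, where $r_1$ and $r_2$ are the first two terms of (3) and $r_3$ is the sum of the last two. Note that $p^{-2a-2k}\le r_3$ and that $M^c/n=o(r_1)$ for every $c$. Each lemma is placed after the proof that first uses it.

### A.1 Proof of Proposition 3.1

Let $\Omega$ be the event that
$$|\hat v_j-v_j|\le\alpha v_j\quad(j\le J\text{ or }j=D),\qquad|\hat\gamma_j-\gamma_j|\le\alpha\sqrt{v_j}\quad(j\le j_0).$$
By Lemma A.1, $\mathrm{Var}(z_j^2)\le Kv_j^2$ and $\mathbb E(Yz_j)^2\le Cv_j$. As $\alpha\sqrt g\to\infty$, Lemma A.2 with $x=4$ gives $\mathbb P(\Omega^c)\le3n2^{-M^2}$.

*The event $\Omega^c$.* We always have $\hat\lambda_j\ge1/n$, hence $q_j\le Cn$. Given $I_0$ and $I_1$, the variable defining $\hat s_B$ has mean $s_B=\langle u_B,\theta_B\rangle$ and second moment at most $Cq_B$. A squared median is at most the sum of the squared group averages. Therefore $\mathbb E_0\tilde\beta_j^2\le CM^2n^2$ for all $j\le J$, and the risk on $\Omega^c$ is at most $CM^2n^3\mathbb P(\Omega^c)\le1/n$.

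*The statistics computed from $I_1$.* From now on we work on $\Omega$. For $j\le j_0$, the estimate $\tilde\beta_j$ has conditional mean $\beta_j^\circ$ and variance at most $Cv_j/(n\hat\lambda_j^2)$, as claimed.

Let $U=\langle\beta,X\rangle-\sum_{l\le j_0}(\hat\gamma_l/\hat v_l)z_l$, for an observation independent of $I_0$. The projection of $\langle\beta,X\rangle$ on the orthogonal variables $z_1,\dots,z_{j_0}$ has coefficients $\gamma_l/v_l$. Hence
$$\mathbb E_0U^2\le\mathbb E\Big(\langle\beta,X\rangle-\sum_{l\le j_0}\beta_lz_l\Big)^2+\sum_{l\le j_0}v_l\Big(\frac{\hat\gamma_l}{\hat v_l}-\frac{\gamma_l}{v_l}\Big)^2\le C\Big(\frac1{j_0}+\frac1p+j_0\alpha^2\Big),$$
by Lemma A.1 and the bound $\gamma_l^2\le Cv_l$. For $j>j_0$, the score $z_j$ is orthogonal to $z_1,\dots,z_{j_0}$, so $\mathbb E_0y_j=\theta_j$. By (9), the conditional variance of $y_j$ is at most $(\sigma^2+K\mathbb E_0U^2)q_j/N\le(\sigma^2+\xi)q_j/n$. Thus $\mathbb E_0\|hy_B-\theta_B\|_2^2$ is bounded by the sum on the right of (5).

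*The statistics computed from $I_2$.* Let $\tilde s_B=\hat s_B\mathbf 1_{\{|\hat s_B|>T_B\}}$. Since $s_Bu_B$ is the projection of $\theta_B$ on the span of $y_B$,
$$\sum_{j\in B}\hat\lambda_je_j^2=\|\tilde s_Bu_B-\theta_B\|_2^2\le\|hy_B-\theta_B\|_2^2+(\tilde s_B-s_B)^2.\tag{8}$$
Put $W=\hat s_B-s_B$. If $|W|\le T_B/2$, both outcomes of the threshold give $|\tilde s_B-s_B|\le\frac32\min(|s_B|,T_B)$. Otherwise $|\tilde s_B-s_B|\le|W|+T_B\le3|W|$.

We have $|s_B|\le\|\theta_B\|_2$ and $T_B^2\asymp\alpha^2q_B$. As $\alpha\sqrt g\to\infty$, integrating Lemma A.2 over $x\ge4$ gives
$$9\,\mathbb E_0\big(W^2\mathbf 1_{\{|W|>T_B/2\}}\big)\le Cq_B2^{-M^2}\le n^{-2}.$$
Inserting these bounds in (8) proves (5). ∎

**Lemma A.1.** *The scores $z_1,\dots,z_D$ are uncorrelated. The differences $z_j-x_j$, $j\le D$, are uncorrelated with each other and with $x_1,\dots,x_D$. Moreover*
$$v_j=\lambda_j+\bar\lambda_j+\frac{\tau^2}p,\qquad\bar\lambda_j=\sum_{q\in\mathbb Z\setminus\{0\}}\nu_{|\lfloor j/2\rfloor+qp|}\le Cp^{-2a},$$
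$$\gamma_j=\lambda_j\beta_j+\bar\gamma_j,\qquad\sum_{j\le D}\bar\gamma_j^2\le Cp^{-4a-2k}.$$
*If $U,U'$ lie in the closed linear span of the $x_l$ and the $\eta_h$, then*
$$\mathbb EU^4\le K(\mathbb EU^2)^2,\qquad\mathbb E[(\epsilon+U)^2U'^2]\le(\sigma^2+K\,\mathbb EU^2)\,\mathbb EU'^2.\tag{9}$$

*Proof.* We use the aliasing identities, as in [15]. On the grid, $\phi_1,\dots,\phi_D$ are orthonormal for the empirical inner product. Each $\phi_l$ with $l>D$ is either orthogonal to all of them, or equal to $\kappa_l\phi_j$ for exactly one $j\le D$. In the latter case write $l\in A_j$.

The set $A_1$ consists of the cosines of frequency $qp$, $q\ge1$, with $\kappa_l=\sqrt2$. For $j\ge2$, $A_j$ consists of the functions of the same type as $\phi_j$ with frequency $qp\pm f_j$, $q\ge1$, and $\kappa_l=\pm1$. Thus
$$z_j=x_j+\sum_{l\in A_j}\kappa_lx_l+\frac1p\sum_h\eta_h\phi_j(t_h).$$
The sets $A_j$ are disjoint, which gives the covariances. By Cauchy–Schwarz, $\bar\gamma_j^2\le\bar\lambda_j\sum_{l\in A_j}\lambda_l\beta_l^2$. Also $\sum_{l>D}\lambda_l\beta_l^2\le Cp^{-2a-2k}$.

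Since $K\ge3$, the first inequality in (9) is preserved under sums of independent centered variables. By Fatou's lemma it is preserved under limits in quadratic mean. The second follows from the first, by Cauchy–Schwarz and the independence of $\epsilon$. ∎

**Lemma A.2.** *If $\mathrm{Var}\,U\le v$ and $x\ge2$, then $\mathbb P(|\mathrm{Med}_s(U)-\mathbb EU|>x\sqrt{v/g})\le(2/x)^{M^2}$.*

*Proof.* On this event at least half of the group averages deviate by more than $x\sqrt{v/g}$. They do so independently, each with probability at most $x^{-2}$. There are at most $2^{M^2}$ subsets of groups. ∎

### A.2 Proof of Theorem 3.1

Set $\underline\mu=\mu_p$ in case (i) and $\underline\mu=0$ in case (ii). By Lemma A.4(d), the function to be minimized is at most $Cr$ at $\mu=\underline\mu+r$. So only values $\mu\le Cr$ matter. Adding $\kappa r$ to $\mu$ raises the function by at most $\kappa L^2r$. It is therefore enough to fix $\kappa>0$ and to prove that, on $\Omega$,
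$$\mathbb E_0\|\tilde\beta^\omega-\beta\|_\Gamma^2\le\mu L^2+V_{\lambda,\sigma,\tau}(\mu)+o(r)\qquad\text{for }\underline\mu+\kappa r\le\mu\le Cr.\tag{10}$$

*Step 1: frequency ranges.* Let $m=r^{-1/(2a+2k)}$, which tends to infinity. By (C) and (13), we can choose integers $m_1$ with
$$m\ll m_1\ll\min\{p,(n\bar p)^{1/(4a+5/2)}\}.$$
In particular $m_1\le J$ eventually. Put $j_1=\min(j_0,\lfloor\sqrt m\rfloor)$, so that $j_1\to\infty$ and $j_1=o(p)$.

In the notation of Lemma A.3, $\bar\rho_j=o(\lambda_j)$ uniformly in $j\le m_1$. These indices are therefore strong, and
$$\hat\lambda_j=(1+o(1))\lambda_j,\qquad q_j=(1+o(1))\Big(1+\frac{\tau^2}{p\lambda_j}\Big)\qquad(j\le m_1).\tag{11}$$
Since $\bar\rho_jj^{-2k}$ decreases, we also have
$$(\lambda_j+\hat\lambda_j)/w_j\le Cm_1^{-2a-2k}=o(r)\qquad(m_1<j\le J).\tag{12}$$

*Step 2: the error due to the eigenvalues.* Let $\chi_j=\lambda_j(\lambda_j/\hat\lambda_j-1)^2/w_j$. We claim that $\chi_j=o(r)$ for $j>j_1$, and that $\chi_j\le\underline\mu+o(r)$ for $j\le j_1$.

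For $j>m_1$ this follows from (12) and $\lambda_j\le C\hat\lambda_j$. For $j\le m_1$, Lemma A.3 gives
$$\hat\lambda_j-\lambda_j=\Xi_j+O(\alpha\lambda_j+\Delta/M),\qquad\Xi_j=\bar\lambda_j-\lambda_D-\bar\lambda_D+\omega=O(p^{-2a}).$$
By (11) and Lemma A.4(a),
$$\chi_j\le\frac{\Xi_j^2}{\lambda_jw_j}+o(r)\le Cp^{-4a}j^{2a-2k}+o(r).$$
This is $o(r)$ if $k\le a$, by (C). It is also $o(r)$ under (C′), and when $k>a$ and $j>j_1$.

There remains case (i) with $k>a$ and $j\le j_1$, where $\lambda_jw_j\ge c_-$. We have $j_1/p\to0$, $f_D/p\to1/2$ and $\sum_{q\in\mathbb Z}|q+\frac12|^{-2a}=2(4^a-1)\zeta(2a)$. Hence, up to $o(1)$,
$$p^{2a}\bar\lambda_j\in2\zeta(2a)\,[c_-,c_+],\qquad p^{2a}(\lambda_D+\bar\lambda_D)\in2(4^a-1)\zeta(2a)\,[c_-,c_+].$$
The resulting interval for $\bar\lambda_j-\lambda_D-\bar\lambda_D$ has midpoint $-\omega_p$ and half-length $\delta_p$. Thus $|\Xi_j|\le(1+o(1))\delta_p$, and the claim follows.

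*Step 3: negligible terms.* For $j\le J$,
$$\tilde\beta_j-\beta_j=e_j+(\lambda_j/\hat\lambda_j-1)\beta_j+\bar\gamma_j/\hat\lambda_j .$$
Let $S$ be the union of the cells contained in $[1,m_1]$. It is disjoint from $[1,j_1]$. Let $F$ be the function whose Fourier coefficients are $(\lambda_j/\hat\lambda_j-1)\beta_j$ for $j\le j_1$, $e_j$ for $j\in S$, and zero otherwise.

The difference $\tilde\beta^\omega-\beta-F$ has four parts, each with $\mathbb E_0\|\cdot\|_\Gamma^2=o(r)$:

- the terms $\bar\gamma_j/\hat\lambda_j$ and the tail $j>J$, by Lemma A.4(b) and (C);
- the terms $(\lambda_j/\hat\lambda_j-1)\beta_j$ with $j>j_1$, by Step 2 and (H4);
- the terms $e_j$ with $j\le j_0$, by Proposition 3.1 and Lemma A.4(c);
- the terms $e_j$ in cells that meet $(m_1,J]$. On these cells $\hat\lambda_j/w_j=o(r)$ by (12), so we apply (5) with $h=0$ and Lemma A.4(b,c).

*Step 4: the main term.* On a cell $B\subset S$, apply (5) with $h=\min_{l\in B}(1-\sqrt{\mu w_l/\lambda_l})_+$. By (11) and the definition of the cells, $w_l/\lambda_l$ is constant on $B$ up to a factor $1+o(1)$. Hence $(1-h)^2\hat\lambda_j\le(1+o(1))\mu w_j$ for $j\in B$. Summing over cells and using (11) and Lemma A.4(c,d), we get
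$$\mathbb E_0\sum_{j\in S}\lambda_je_j^2\le(1+o(1))\,\mu\sum_{j\in S}w_j(\beta_j^\circ)^2+V_{\lambda,\sigma,\tau}(\mu)+o(r).$$
By Lemma A.1, $\sum_{j\le m_1}w_j\bar\gamma_j^2/\hat\lambda_j^2\le C(m_1/p)^{4a+2k}=o(1)$. Therefore $\sum_Sw_j(\beta^\circ_j)^2\le\sum_Sw_j\beta_j^2+o(1)$.

By Step 2, the indices $j\le j_1$ contribute at most $\mu\sum_{j\le j_1}w_j\beta_j^2+o(r)$. So $\mathbb E_0\|F\|_\Gamma^2\le\mu L^2+V_{\lambda,\sigma,\tau}(\mu)+o(r)$. This bound is $O(r)$, and Step 3 with Minkowski's inequality gives (10). ∎

**Lemma A.3.** *Put $\Delta=(np)^{-1/2}+p^{-2a}$ and $\bar\rho_j=j^{5/4}(n\bar p)^{-1/2}+p^{-2a}$, so that $\Delta\le\bar\rho_j$. There are constants $p_0$ and $C_0\ge1$ such that the following holds on $\Omega$, for $\omega$ admissible, $n$ large and $j\le J$:*
$$|d_j-(v_j-v_D)|\le\alpha\lambda_j+C\Delta/M,\qquad\hat\lambda_j\asymp\lambda_j+\bar\rho_j,\qquad q_j\le C\Big(1+\frac1{p\hat\lambda_j}\Big).$$
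*Call $j$* strong *if $\lambda_j\ge C_0\bar\rho_j$, and* weak *otherwise. For strong $j$ we have $\hat\lambda_j=d_j+\omega$ and $|\hat\lambda_j-\lambda_j|\le\alpha\lambda_j+C\Delta$.*

*Proof.* Let $\iota=1/(4a-1)\in(0,1)$. For $n$ large,
$$\Delta\ge(np)^{-(1-\iota)/2}p^{-2a\iota}=\frac{n^{\iota/2}}{p\sqrt n}\ge\frac{M^3}{p\sqrt n}=\frac{M\alpha}p .$$
On $\Omega$ we have $|d_j-(v_j-v_D)|\le\alpha(\lambda_j+C/p)$, which gives the first bound. Also $|v_j-v_D-\lambda_j|\le Cp^{-2a}$, so $|d_j-\lambda_j|\le\alpha\lambda_j+C\Delta$. All the other statements follow from this once we show that $\rho_j+\omega\asymp\bar\rho_j$.

The upper bound holds because $\sup_ll^{-2a}e^{-p/l}\le Cp^{-2a}$. The lower bound is clear if $\omega=\omega_0p^{-2a}$. It is also clear if $p>n$, since then $p^{-2a}\le1/n\le\rho_j$.

In the remaining case $b=a$ and $J=D$. Take $l=\lfloor cp\rfloor$ for a small constant $c>0$, and $p\ge p_0=2/c$. Then
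$$d_l\ge\tfrac12c_-l^{-2a}-Cp^{-2a}-C\alpha/p\ge p^{-2a}-M^3/(p\sqrt n).$$
Hence $\rho_j\ge e^{-2/c}p^{-2a}$, as required. ∎

**Lemma A.4.** *Under the conditions of Lemma A.3:*

*(a) $\bar\rho_j\le Crw_j$ for weak $j$, and $\Delta^2\le Cr\lambda_jw_j$ for strong $j$.*

*(b) $\sum_{j\le J}\lambda_j\bar\gamma_j^2/\hat\lambda_j^2+\sum_{j>J}\lambda_j\beta_j^2\le C\bar p^{\,-2a-2k}$, and $\sum_{j\le J}w_j(\beta_j^\circ)^2\le C$.*

*(c) The sum $n^{-1}\sum_{j\le j_0}q_j+\sum_B[\min(\|\theta_B\|_2^2,\alpha^2q_B)+n^{-2}]$ is at most $Cr$. It is $o(r)$ if $b<\infty$.*

*(d) For fixed $\kappa>0$, $n^{-1}\sum_{j:\lambda_j\ge\kappa rw_j}\big(1+1/(p\lambda_j)\big)\le C_\kappa r$.*

*Proof.* (a) If $b=\infty$, both claims follow from $\Delta\le Cr$ and $\bar\rho_j\le Crj^{5/4}$.

Let $b<\infty$ and let $j$ be weak. If $p^{-2a}$ is the larger term of $\bar\rho_j$, then $j\gtrsim p^{a/b}$, so $\bar\rho_j/w_j\le Cr_3$. Otherwise $j^{2b+5/4}\gtrsim\sqrt{n\bar p}$, so $\bar\rho_j/w_j$ is at most a constant times
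$$(n\bar p)^{-\frac{2b+2k}{4b+5/2}}=o(r).\tag{13}$$
Indeed, the left side of (13) is $o(r_2)$ if $p\le n$, because $2k+1>5/2$. It is at most $1/n$ if $p>n$.

For strong $j$, put $t=\min(1,k/b)$. Then $\lambda_j\gtrsim j^{-2bt}\Delta^{1-t}$. Hence $\Delta^2/(\lambda_jw_j)\le C\Delta^{1+t}\le C(r_2+r_3)$.

(b) Use the bound on $\sum\bar\gamma_j^2$ in Lemma A.1, together with (H4), $\hat\lambda_j\gtrsim\lambda_j+p^{-2a}$, and $w_j\le Cp^{2k}$ for $j\le J$.

(c) As $1/n\le\hat\lambda_j\le Cn$, there are at most $CM^4$ cells. Put $\varrho=M^4/(np)$. For any $j\in B$, part (b) gives $\|\theta_B\|_2^2\le C\hat\lambda_jj^{-2k}$. Using $\min(x,y)\le\sqrt{xy}$, we obtain
$$\min(\|\theta_B\|_2^2,\alpha^2q_B)\le C\alpha^2+C\min(\sqrt\varrho\,j^{-k},\varrho/\hat\lambda_j).$$

If $b<\infty$, then $1/\hat\lambda_j\le Cj^{2b}$, so the last minimum is at most $C\varrho^{(2b+2k)/(4b+2k)}$. After multiplication by $M^4$ this is $o(r_2)$. Also $\sum_{j\le j_0}q_j\le CM^{6(2b+1)}$.

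If $b=\infty$, we use that $j>M^6$ in every cell. The cells then contribute at most $CM^8/n+C(np)^{-1/2}$. Finally,
$$\frac1n\sum_{j\le j_0}q_j\le\frac{CM^6}n+\frac C{\sqrt{np}}\sum_jj^{-5/4}\le Cr .$$

(d) There are at most $C_\kappa r^{-1/(2a+2k)}$ such indices, and this is at most $C_\kappa nr$ because $r\ge r_1$. If $b<\infty$, the sum of $1/\lambda_j$ over them is at most
$$C_\kappa\sum_j\min(j^{2b},r^{-1}j^{-2k})\le C_\kappa r^{-\frac{2b+1}{2b+2k}} .$$
If $b=\infty$, it is at most $C_\kappa/r$. In both cases it is at most $C_\kappa npr$, because $r\ge r_2$. ∎

## Appendix B. Proof of Theorem 4.1

By Proposition 3.1 we may work on $\Omega$. Lemmas A.3 and A.4(b) give
$$\|\tilde\beta^\omega-\beta\|_\Gamma^2\le C\sum_{j\le J}\hat\lambda_je_j^2+C\sum_{j\le J}\lambda_j(\lambda_j/\hat\lambda_j-1)^2\beta_j^2+Cr .$$
In the second sum, the coefficient of $\beta_j^2$ is at most $C\bar\rho_j$ for weak $j$, and at most $C(\alpha^2+\Delta^2/\lambda_j)$ for strong $j$. Both are at most $Crw_j$ by Lemma A.4(a). This sum is therefore at most $Cr$.

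For the first sum, call a cell *active* if it contains an index with $\hat\lambda_j>C_1rw_j$. On a cell, $\hat\lambda_j/w_j$ varies by a factor at most $2$ for $n$ large. By Lemmas A.3 and A.4(a), we can choose $C_1$ so that every index of an active cell is strong and satisfies $\lambda_j\ge rw_j$.

Apply (5) with $h=1$ on active cells and $h=0$ on the others. The variance terms sum to at most $Cr$ by Lemma A.4(d). The bias terms sum to at most $C_1r\sum_jw_j(\beta_j^\circ)^2\le Cr$. Lemma A.4(c) covers the remainders and the indices $j\le j_0$. ∎

## Appendix C. Proofs of Section 5

All models in this appendix are Gaussian, so (H1) holds.

### C.1 Proof of Theorem 5.1

Take $\sigma=\sigma_0$ and $\tau=\tau_0$.

*The term $r_3$.* Let $m\ge1$ satisfy $m+1<p/2$, and put $\delta=(c_+-c_-)p^{-2a}/4$. Let $\nu_f^0=c_-\max(1,f)^{-2b}$ if $b<\infty$, and $\nu_f^0=c_-(p+f)^{-2a}$ if $b=\infty$. Define
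$$\nu_f=\nu_f^0+2\delta(\mathbf 1_{f\le m}+\mathbf 1_{f\le p-m-1}),$$
$$\nu_f'=\nu_f^0+\delta(\mathbf 1_{f\le m-1}+\mathbf 1_{f\le m+1}+\mathbf 1_{f\le p-m-2}+\mathbf 1_{f\le p-m}).$$
Both sequences are non-increasing and satisfy (H3). The difference $\nu-\nu'$ equals $\delta$ at $m$ and $p-m-1$, equals $-\delta$ at $m+1$ and $p-m$, and vanishes elsewhere. So the sums over residue classes modulo $p$ agree.

Let $\kappa^2=L^2/(4w_{2m+2})$. For $j\in\{2m,2m+2\}$ set
$$\beta_j=\kappa\sqrt{\lambda_j'/\lambda_j},\qquad\beta_j'=\kappa\sqrt{\lambda_j/\lambda_j'},$$
and let all other coefficients vanish. These ratios of eigenvalues lie in $[1/2,2]$, so (H4) holds. We have $\lambda_j\beta_j=\lambda'_j\beta'_j$. We also have $\sum\lambda_j\beta_j^2=\sum\lambda_j'\beta_j'^2$, since $\nu_m+\nu_{m+1}=\nu'_m+\nu'_{m+1}$.

By Lemma C.2 the data have the same law in both models. Any estimator therefore has risk at least
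$$\tfrac14\lambda'_{2m}(\beta_{2m}-\beta'_{2m})^2=\frac{\kappa^2\delta^2}{4\nu_m}\gtrsim\frac{m^{-2k}p^{-4a}}{\nu_m^0+p^{-2a}}$$
in one of them. The choice $m=1$ gives $p^{-4a}$ if $b<\infty$, and $p^{-2a}$ if $b=\infty$. For $b<\infty$, the choice $m=\max(1,\lfloor p^{a/b}/4\rfloor)$ gives $p^{-2a(1+k/b)}$. Both choices are allowed because $p\ge5$.

*The terms $r_1$ and $r_2$.* Suppose $2m\le D$. Apply Lemma C.1 with $S=\{m,\dots,2m-1\}$, $s_j^2=L^2/(mw_{2m-1})$, and the density $\cos^2(\pi u/2)$ on $[-1,1]$. The other coefficients are zero. This prior is supported in (H4). If $\lambda_j\asymp\lambda_m$ on $S$, the maximal risk of any estimator is thus at least a constant times
$$\min\Big\{\lambda_mm^{-2k},\ \frac mn\Big(1+\frac1{p\lambda_m}\Big)\Big\}.$$
We make three choices:

- $\lambda_j=c_+f_j^{-2a}$ and $m=\lceil n^{1/(2a+2k+1)}\rceil$ give $r_1$.
- If $b<\infty$, $\lambda_j=c_-f_j^{-2b}$ and $m=\lceil(np)^{1/(4b+2k+1)}\rceil$ give $r_2$.
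- If $b=\infty$, $\lambda_j=c_+(np)^{-1/2}f_j^{-2a}$ and $m=1$ give $r_2$.

If $2m>D$ in one of the first two choices, the corresponding term is at most $Cp^{-2a-2k}\le Cr_3$, and it is already covered. ∎

**Lemma C.1.** *Fix $\lambda,\sigma,\tau$ satisfying (H2) and (H3), and let $S\subset\{1,\dots,D\}$. For $j\in S$ let $\beta_j=s_jU_j$, where $s_j>0$ and the $U_j$ are i.i.d. with a $C^1$ density supported on $[-A,A]$, of Fisher information $\mathcal I$. Let the other coefficients be deterministic, and zero for $j>D$. Then, for every estimator and every $j\in S$,*
$$\mathbb E\,\lambda_j(\hat\beta_j-\beta_j)^2\ge\Big[\frac{n\lambda_j}{\sigma^2v_j}\Big(1+\frac{CA^2s_j^2}{\sigma^2p}\Big)+\frac{\mathcal I}{\lambda_js_j^2}\Big]^{-1}.\tag{14}$$

*Proof.* For $j\le D$, the proof of Lemma A.1 gives $\mathbb E[z_jZ(t_h)]=v_j\phi_j(t_h)$, while $\mathbb E[x_jZ(t_h)]=\lambda_j\phi_j(t_h)$. Hence the variables $x_j-\lambda_jz_j/v_j$ are independent of $Z$, and of each other. Given $Z$, the response is therefore normal with mean $\sum_j\beta_j\lambda_jz_j/v_j$ and variance
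$$\sigma_\beta^2=\sigma^2+\sum_j\beta_j^2\lambda_j(v_j-\lambda_j)/v_j .$$
The law of $Z$ does not depend on $\beta$. So the Fisher information for $\beta_j$ in one observation is
$$\frac{\lambda_j^2}{v_j\sigma_\beta^2}+\frac{2\beta_j^2\lambda_j^2(v_j-\lambda_j)^2}{v_j^2\sigma_\beta^4}\le\frac{\lambda_j^2}{v_j\sigma^2}\Big(1+\frac{2\beta_j^2(v_j-\lambda_j)}{\sigma^2}\Big),$$
and $v_j-\lambda_j\le C/p$.

We now use the van Trees inequality [9]. In a smooth one-parameter model with Fisher information at most $I$, under a compactly supported $C^1$ prior density of information $I'$, every estimator has Bayes quadratic risk at least $1/(I+I')$. Applying it conditionally on the other coefficients gives (14). ∎

**Lemma C.2.** *In a Gaussian model, the law of $(Y,Z)$ is determined by the following quantities:*

- *$\sum_{f\in u+p\mathbb Z}\nu_{|f|}+\tau^2/p$, for $u=0,\dots,p-1$;*
- *$\lambda_j\beta_j$, for $j\ge1$;*
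- *$\sigma^2+\sum_j\lambda_j\beta_j^2$.*

*Proof.* The last quantity is $\mathbb EY^2$. Moreover $\mathbb E[YZ(t_h)]=\sum_j\lambda_j\beta_j\phi_j(t_h)$, and
$$\mathbb E[Z(t_h)Z(t_{h'})]=\sum_{u=0}^{p-1}\Big(\sum_{f\in u+p\mathbb Z}\nu_{|f|}+\frac{\tau^2}p\Big)e^{2\pi\mathrm iu(h-h')/p}.\qquad∎$$

### C.2 Proof of Theorem 5.2

We first prove (i). Write $V_\lambda=V_{\lambda,\sigma_0,\tau_0}$ and $m=r^{-1/(2a+2k)}$. Then $m\to\infty$, and $m=o(p)$ by (C).

*Step 1: the order of the minimizer.* The nonzero terms of $V_\lambda(\mu)$ have $j\le C\mu^{-1/(2a+2k)}$. For $j\le\mu^{-1/(2a+2k)}/C$, the positive part is at least $1/2$. So for small $\mu$, uniformly over $\Lambda$,
$$V_\lambda(\mu)\asymp n^{-1}\mu^{-\frac1{2a+2k}}+(np)^{-1}\mu^{-\frac{2a+1}{2a+2k}}.\tag{15}$$
Let $\mu_*$ attain the minimum in (6). Testing $\mu=\mu_p+r$ gives $\mathcal R_{n,p}\le Cr$, hence $\mu_*\le Cr$.

By (C), one of $r_1$, $r_2$, $p^{-4a}$ is eventually at least $r/4$. In the first two cases, (15) and $V_\lambda(\mu_*)\le Cr$ force $\mu_*\gtrsim r$. In the third, $\mu_*\ge\mu_p\gtrsim r$. Thus $\mu_*\asymp\mathcal R_{n,p}\asymp r$.

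*Step 2: a least favourable spectrum.* For $\lambda\in\Lambda$ put
$$\varsigma_j^2=\frac{\sigma_0^2}n\Big(1+\frac{\tau_0^2}{p\lambda_j}\Big),\qquad h_j=\Big(1-\sqrt{\frac{\mu_*w_j}{\lambda_j}}\Big)_+,\qquad s_j^2=\frac{\varsigma_j^2h_j}{\lambda_j(1-h_j)},$$
and $E(\lambda)=\sum_jw_js_j^2$. Since $w_js_j^2=\varsigma_j^2h_j(1-h_j)/\mu_*$, we have
$$V_\lambda'(\mu_*)=-E(\lambda),\qquad V_\lambda(\mu_*)+\mu_*E(\lambda)=\sum_j\varsigma_j^2h_j .$$
If $h_j>0$, then $j\le Cm$ and $\varsigma_j^2\le Cn^{-1}(1+m^{2a}/p)\le Cr/m$. Hence $w_js_j^2\le C/m$ for all $j$.

Near $\mu_*$, the function $V_\lambda(\mu)$ depends on finitely many $\lambda_j$, which range over a compact set. Both $V_\lambda(\mu)$ and $V'_\lambda(\mu)$ are jointly continuous. Let $\Lambda_*$ be the set of maximizers of $V_\lambda(\mu_*)$. By Danskin's theorem [7], the right and left derivatives of $\max_\lambda V_\lambda$ at $\mu_*$ are the largest and the smallest value of $-E$ on $\Lambda_*$. The optimality of $\mu_*$ therefore gives $\min_{\Lambda_*}E\le L^2$. If $\mu_*>\mu_p$, it also gives $\max_{\Lambda_*}E\ge L^2$.

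The set $\Lambda_*$ is a product over frequencies, and changing one frequency changes $E$ by at most $C/m$. So there is $\lambda^*\in\Lambda_*$ such that $E:=E(\lambda^*)\le L^2$, and either $\mu_*=\mu_p$ or $E\ge L^2-C/m$. From now on $\varsigma_j,h_j,s_j$ refer to $\lambda^*$. Put $S=\{j\ge2:h_j>0\}$. As $\varsigma_1^2=o(r)$, in both cases
$$\mathcal R_{n,p}=\sum_{j\in S}\varsigma_j^2h_j+\mu_p(L^2-E)+o(r).\tag{16}$$

*Step 3: two spectra that the grid cannot separate.* For $f\notin p\mathbb Z$, let $\Sigma_f=\sum_{q\in\mathbb Z}|f+qp|^{-2a}$. The function $u\mapsto\sum_q|u+q|^{-2a}$ is convex on $(0,1)$ and symmetric about $1/2$. Hence
$$\Sigma_f\ge\Sigma_*:=2(4^a-1)\zeta(2a)p^{-2a}.$$
Put $\kappa_f=\Sigma_*/\Sigma_f\in(0,1]$. For positive $f\notin p\mathbb Z$, define
$$\nu_f=(1-\kappa_f)\nu_f^*+\kappa_fc_-f^{-2a},\qquad\nu_f'=(1-\kappa_f)\nu_f^*+\kappa_fc_+f^{-2a}.$$
For positive $f\in p\mathbb Z$, take $\nu_f=c_+f^{-2a}$ and $\nu_f'=c_-f^{-2a}$. Finally take $\nu_0=c_-$ and $\nu_0'=c_-+2\delta_p$.

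For large $p$ both spectra belong to $\Lambda$. The sum of $\nu'_{|f|}-\nu_{|f|}$ over any residue class equals $(c_+-c_-)\Sigma_*$. For the class of zero this follows from the definition of $\delta_p$. We compensate with the noise variances
$$\tau^2=\tau_0^2,\qquad\tau'^2=\tau_0^2-p(c_+-c_-)\Sigma_* .$$
The latter is positive for large $p$, since $2a>1$. For $j\le D$ we have $0\le\lambda_j'-\lambda_j\le Cp^{-2a}$. Since $\kappa_f\le C(f/p)^{2a}$, both $\lambda_j$ and $\lambda_j'$ equal $(1+o(1))\lambda_j^*$, uniformly on $S$.

*Step 4: the prior.* Fix $\vartheta\in(0,1)$. Choose a compactly supported $C^1$ density with second moment $1$ and Fisher information at most $1+\vartheta$. A smoothly truncated and rescaled normal density will do. With $U_j$ i.i.d. from this density, put
$$\beta_1=(1-\vartheta)\sqrt{L^2-E},\qquad\beta_j=(1-\vartheta)s_jU_j\quad(j\in S),$$
and $\beta_j=0$ otherwise. Define
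$$\beta_j'=\frac{\lambda_j\beta_j}{\lambda_j'},\qquad\sigma^2=\sigma_0^2-\frac1p,\qquad\sigma'^2=\sigma^2+\sum_j(\lambda_j\beta_j^2-\lambda_j'\beta_j'^2).$$
We always have $\sum_jw_j\beta_j^2\le C_\vartheta$. Hence $\sigma^2\le\sigma'^2\le\sigma^2+C_\vartheta p^{-2a}\le\sigma_0^2$ for large $p$. By Lemma C.2, the models $(\lambda,\sigma,\tau,\beta)$ and $(\lambda',\sigma',\tau',\beta')$ give the data the same law. As $|\beta_j'|\le|\beta_j|$, both lie in $\mathcal P_a$ whenever $\beta$ satisfies (H4).

The variable $\sum_jw_j\beta_j^2$ has mean at most $(1-\vartheta)^2L^2$. Its random part is a sum of at most $Cm$ independent terms in $[0,C_\vartheta/m]$. By Hoeffding's inequality, (H4) fails with probability at most $e^{-m/C_\vartheta}=o(r)$.

*Step 5: the Bayes risk.* Clipping the coefficients of an estimator at a large constant $C_\vartheta$ does not increase its loss on $\mathcal P_a$, and makes the loss bounded. Its maximal risk is therefore at least
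$$\frac12\sum_j\mathbb E\big[\lambda_j(\hat\beta_j-\beta_j)^2+\lambda_j'(\hat\beta_j-\beta_j')^2\big]-o(r),$$
where the expectation is over the prior and the common law of the data.

For $j\in S$, apply (14) to the estimators $\hat\beta_j$ and $\lambda_j'\hat\beta_j/\lambda_j$ of $\beta_j$. Since $v_j\ge\lambda_j+\tau_0^2/p$, each of the two terms has expectation at least
$$(1-o(1))\frac{(1-\vartheta)^2}{1+\vartheta}\Big[\frac1{\varsigma_j^2}+\frac1{\lambda_j^*s_j^2}\Big]^{-1}=(1-o(1))\frac{(1-\vartheta)^2}{1+\vartheta}\,\varsigma_j^2h_j .$$
For $j=1$, the half-sum of the two terms is at least
$$\frac{c_-}4(\beta_1-\beta_1')^2=\frac{c_-\delta_p^2\beta_1^2}{(c_-+2\delta_p)^2}=(1-o(1))(1-\vartheta)^2\mu_p(L^2-E).$$
We sum these bounds, use (16) and $\mathcal R_{n,p}\asymp r$, and let $\vartheta\to0$. This proves (i).

For (ii), we repeat the argument with the single triple $(\lambda,\sigma,\tau)$. Under (C′), one of $r_1,r_2$ is eventually at least $r/4$, so Step 1 shows that the unconstrained minimizer satisfies $\mu_*\asymp r$. The derivative vanishes there, so $E=L^2$, and the minimum equals $\sum_{j\in S}\varsigma_j^2h_j+o(r)$. Step 3 is not needed. The prior of Step 4, which now has $\beta_1=0$, and the bound of Step 5 for $j\in S$ give the result. ∎
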